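# When the opponent has friends too: limit laws for Joker duels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Joker games of Van den Bos and Stoelinga, Player 1 may spend a Joker to dictate one move of a finite concurrent reachability game. We give Jokers to both players, $m$ to Player 1 and $n$ to Player 2. Each may play one per round, and two Jokers played in the same round cancel. We study the optimal winning probability under randomized strategies when $m,n\to\infty$ and $m/n\to\rho\in(0,\infty)$. Outside a finite set of algebraic ratios, it converges to the limit value of a cost game in which Jokers are sold at vanishing prices. As a function of $\rho$, this limit is non-decreasing, semialgebraic over the rationals, and constant near $0$ and near $\infty$. Conversely, every function into $[0,1]$ with these three properties is, outside a finite set, the limit function of some game. If the underlying game is turn-based, the limit is $0$ below and $1$ above a single exchange rate. In a game with four states this rate is the golden ratio, while deterministic strategies need a ratio of at least $2$.

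## 1. Introduction

**Jokers.** Van den Bos and Stoelinga [BS25] measure the help that Player 1 needs to win a concurrent reachability game. The unit of help is a *Joker*, with which she chooses the outcome of one round. They show that the number of Jokers she needs is the rank of an attractor construction, that Joker games are determined, and that Jokers need not be randomized.

In their model all interventions favour Player 1. Yet an environment that sometimes helps may also sometimes interfere. A tester who can force a few outputs may, for instance, face a system that occasionally overrides her inputs. We therefore ask: *if the opponent also holds Jokers, how many of hers make up for one of his?*

It is not clear that this question has an answer. A player can spend only one Joker per round, so doubling both stocks gives a different and longer game. Moreover, a player who must guard against a possible Joker wastes his own, so bluffing matters.

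**Our approach.** We compare stocks with prices. Suppose that the stocks are unlimited, that Player 1 pays $\lambda$ per Joker, and that Player 2 pays $\rho\lambda$. The prize is $1$, and either player may resign. This cost game has no counters, so its value is a semialgebraic function of the prices. We prove that its limit for $\lambda\to0$ describes the duel with large stocks in ratio $\rho$. We then determine which limits are possible.

**Contributions.** Our results concern finite games in which simultaneous Jokers cancel and strategies may be randomized.

1. The winning probability converges when $m/n\to\rho\in(0,\infty)$, except possibly at finitely many algebraic ratios. The limit function is non-decreasing, semialgebraic and computable (Theorem 5.1).
2. In a game with $k$ states, the limit is constant for $\rho\le 1/k$ and for $\rho\ge k$ (Theorem 5.2).
3. Turn-based games have a sharp exchange rate. It can be irrational, and it can require randomized Jokers (Theorems 5.3 and 5.4).
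4. Up to finitely many points, every non-decreasing semialgebraic function into $[0,1]$ that is constant near $0$ and near $\infty$ is the limit function of a concurrent game (Theorem 6.1). The description in items 1 and 2 is thus complete.

**Paper organization.** Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 defines Joker duels and their cost games. Section 5 gives the properties of the limit, and Section 6 the converse. Section 7 concludes. The proofs are in the appendix.

## 2. Related work

**Jokers and disturbances.** The Joker games of [BS25] are the case $n=0$ of our model. The disturbances of Dallal, Neider and Tabuada [DNT16] and of Neider, Weinert and Zimmermann [NWZ20] are interventions against the controller. In all these works only one side benefits. We know of no study in which both do.

**Attrition and bidding.** The closest earlier result is Blackwell's asymptotic analysis of attrition games [Bla54]. There, a single matrix game is repeated until a player exhausts a resource. A duel also moves through a graph, can be decided before any stock is empty, and can go on forever without spending. The choice of when to spend a Joker resembles Dresher's inspection game [Dre62].

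In poorman and all-pay bidding games with real bids [LLP+99, AIT20], only the ratio of the budgets matters, because bids can be rescaled. For integer bids, Avni et al. [AMS+23] compare the poorman thresholds with the continuous ones. The limit of one Joker per round rules out such a rescaling.

**Limits of stochastic games.** Our convergence proof adapts two classical ideas. Bewley and Kohlberg [BK76] expand the discounted value in a Puiseux series. Mertens and Neyman [MN81] adjust the discount rate to the accumulated payoff; we adjust the price to the lead in Jokers. Their theorems do not apply directly, since the number of positions of a duel grows with the stocks. Beyond finite games, limit values can fail to exist [Zil16]. Brázdil et al. [BBEK13] study large counter values in turn-based stochastic games with one counter.

Recent work places the approximation of values of finite concurrent games in TFNP [AC26], and then in polynomial time [CSG26]. This evaluates a duel for given stocks written in unary, but does not describe its asymptotics.

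**Realizing values.** Lehrer, Solan and Solan [LSS16] characterize the discounted value functions of Markov decision processes. Oliu-Barton and Vigeral [OV23] construct absorbing games with irrational limit values. Our main gadget extends the Big Match [BF68], and our proof uses Higman's linearization of polynomial matrices [Hig40].

## 3. Concurrent games

We use the games of [BS25].

**Definition 3.1.** A *concurrent game* $G$ has a finite set $Q$ of states. In state $q$, the players have finite non-empty action sets $\Gamma_1(q)$ and $\Gamma_2(q)$. Each pair $(a,x)\in\Gamma_1(q)\times\Gamma_2(q)$ has a non-empty set $\mathit{Moves}(q,a,x)\subseteq Q$ of next states. The union of these sets is the set $\mathit{Post}(q)$ of *successors* of $q$.

The game is *turn-based* if in each state some player has only one action. It is *deterministic* if all sets $\mathit{Moves}(q,a,x)$ are singletons.

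We fix a game $G$ and a goal $R\subseteq Q$. In examples $R=\{\top\}$, and $\bot$ is an absorbing state outside $R$.

We write $\operatorname{val}M$ for the value of the matrix game $M$, where the row player maximizes. It is continuous and monotone in $M$, and commutes with adding a constant. Its sign does not change when rows are multiplied by positive numbers. For $f:Q\to\mathbb R$, put

$$Hf(q)=\max_{\mathit{Post}(q)}f,\qquad Lf(q)=\min_{\mathit{Post}(q)}f,\qquad Xf(q)=\operatorname{val}\Big(\min_{\mathit{Moves}(q,a,x)}f\Big)_{a,x}.$$

Then $Lf\le Xf\le Hf$.

A set or function is *semialgebraic* if it is defined by a Boolean combination of polynomial inequalities **with rational coefficients**. We use three standard facts [BCR98].

- **(F1)** A set that is first-order definable in the ordered field $\mathbb R$ without parameters is semialgebraic, and a description of it is computable.
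- **(F2)** A semialgebraic subset of $\mathbb R$ has finitely many boundary points, all algebraic. A semialgebraic function of one variable satisfies a non-zero polynomial equation over $\mathbb Q$. It is analytic outside a finite set of algebraic numbers.
- **(F3)** Just to the right of a point $t_0$, a bounded semialgebraic function is a convergent power series in $(t-t_0)^{1/b}$, for some integer $b\ge1$. This also holds if real coefficients are allowed.

## 4. Joker duels

### 4.1 Duels with finite stocks

**Definition 4.1.** The *Joker duel* on $G$ has positions $(q,m,n)\in Q\times\mathbb N^2$. In each round, Player 1 chooses $a\in\Gamma_1(q)$ and a bit $i\le m$. At the same time, Player 2 chooses $x\in\Gamma_2(q)$ and a bit $j\le n$. A bit equal to $1$ means that a Joker is played.

- If $i\ne j$, the player who played the Joker chooses $q'\in\mathit{Post}(q)$.
- If $i=j$, Player 2 resolves the nondeterminism by choosing $q'\in\mathit{Moves}(q,a,x)$.

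The next position is $(q',m-i,n-j)$. Player 1 wins when $R$ is reached. We write $v(q,m,n)$ for the supremum of the winning probabilities that she can guarantee with randomized strategies.

Given functions $f_{ij}:Q\to\mathbb R$ for $i,j\in\{0,1\}$, let $M_q(f_{ij})$ be the matrix with rows $(a,i)$ and columns $(x,j)$ whose entry is

$$\begin{cases}Hf_{10}(q)&\text{if }(i,j)=(1,0),\\ Lf_{01}(q)&\text{if }(i,j)=(0,1),\\ \min_{\mathit{Moves}(q,a,x)}f_{ii}&\text{if }i=j.\end{cases}$$

From each position, the duel is a finite concurrent reachability game. Its value is therefore the least fixed point of the one-round operator [Eve57, dAM04]. That is, $v=1$ on $R$, and elsewhere

$$v(q,m,n)=\operatorname{val}M_q\big(v(\cdot,m-i,n-j)\big),\tag{1}$$

where rows with $i>m$ and columns with $j>n$ are deleted. Moreover, $v$ lies below every $[0,1]$-valued function that equals $1$ on $R$ and satisfies (1) with "$\ge$".

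Our running example is the turn-based game $G_{\rm rope}$:

$$\circlearrowright\,1\ \rightleftarrows\ 2\ \rightleftarrows\ 3\ \longrightarrow\ \top .$$

Player 1 has one action. In state $t\in\{1,2,3\}$, Player 2 chooses between moving right and moving to $\max(t-1,1)$. If he has no Jokers, she needs three to win from state $1$.

### 4.2 Joker duels as cost games

**Definition 4.2.** For prices $p=(p_1,p_2)$ with $p_1,p_2>0$, let

$$P_pf(q)=\operatorname{val}M_q(f-p_1i+p_2j).$$

Let $T_pf=1$ on $R$, and $T_pf=\min(1,\max(0,P_pf))$ elsewhere. Write $u_p$ for the least fixed point of the monotone map $T_p$ on $[0,1]^Q$. The *limit function* of state $q$ is

$$U(q,\rho)=\lim_{\lambda\downarrow0}u_{(\lambda,\rho\lambda)}(q)\qquad(0<\rho<\infty).$$

The truncation to $[0,1]$ expresses that either player may resign. The map $p\mapsto u_p$ is first-order definable. So the limit exists by (F3), and $U$ is semialgebraic and computable by (F1).

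With prices, the Joker decision separates from the ordinary action. It becomes the following game, whose first row and first column stand for playing a Joker:

$$\varphi_p(\alpha,\beta)=\operatorname{val}\begin{pmatrix}p_2-p_1&\alpha-p_1\\ p_2-\beta&0\end{pmatrix}.$$

**Lemma 4.3.** Let $\alpha=Hf(q)-Xf(q)$ and $\beta=Xf(q)-Lf(q)$.

1. $P_pf(q)=Xf(q)+\varphi_p(\alpha,\beta)$.
2. $\min(\alpha,p_2)-p_1\le\varphi_p(\alpha,\beta)\le p_2-\min(\beta,p_1)$.
3. If $\alpha\ge p_1+p_2$, the upper bound is exact up to $(p_1+p_2)^2/\alpha$. If $\beta\ge p_1+p_2$, the lower bound is exact up to $(p_1+p_2)^2/\beta$.

*See proof in appendix.*

Part 3 says that a large threat forces the opponent to pay for a Joker. We often use parts 1 and 2 in the form

$$\min(Hf,\,Xf+p_2)-p_1\ \le\ P_pf\ \le\ \max(Lf,\,Xf-p_1)+p_2.\tag{2}$$

**Lemma 4.4.**

1. Let $f\in[0,1]^Q$ equal $1$ on $R$. If $P_pf(q)\le f(q)$ whenever $f(q)<1$, then $u_p\le f$.
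2. Let $f\le1$. If $P_pf(q)>f(q)$ whenever $q\notin R$ and $f(q)>0$, then $f\le u_p$.
3. If $y$ is a limit of fixed points of $T_p$ with $p\to0$, then $y=Xy$ outside $R$.

*See proof in appendix.*

## 5. Properties of Joker duels

**1. Only the ratio matters.** Large stocks behave like small prices. A player with a lead in Jokers plays as in the cost game, and lowers the imagined prices as the lead grows.

**Theorem 5.1.**

1. For each $\rho>0$ there are $K,\gamma>0$, depending only on $G$, $R$ and $\rho$, such that every position satisfies
$$v(q,m,n)\ge U(q,\rho)-K\,\frac{m+\rho n}{(m-\rho n)^{1+\gamma}}\quad\text{if }m>\rho n,$$
$$v(q,m,n)\le U(q,\rho)+K\,\frac{m+\rho n}{(\rho n-m)^{1+\gamma}}\quad\text{if }m<\rho n.$$
2. $U(q,\cdot)$ is non-decreasing, semialgebraic and computable. It has finitely many discontinuities, all algebraic.
3. If $U(q,\cdot)$ is continuous at $\rho$, then $v(q,m,n)\to U(q,\rho)$ whenever $n\to\infty$ and $m/n\to\rho$.

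*See proof in appendix.*

**2. Saturation.** By playing Jokers along a path, a player can force an answer within $|Q|$ rounds. This bounds the range of ratios that matter.

**Theorem 5.2.** Let $k=|Q|$. For every $q$, the function $U(q,\cdot)$ is constant on $(0,1/k]$ and constant on $[k,\infty)$.

*See proof in appendix.*

**3. Exchange rates.** The duel on a turn-based game is still concurrent, because Jokers are played simultaneously. Nevertheless, it obeys a zero-one law.

**Theorem 5.3.** Let $G$ be turn-based. Each state $q$ has an *exchange rate* $\rho^*(q)$ such that $U(q,\rho)=0$ for $\rho<\rho^*(q)$ and $U(q,\rho)=1$ for $\rho>\rho^*(q)$. This rate is $0$, $\infty$, or an algebraic number in $[1/|Q|,|Q|]$.

*See proof in appendix.*

**4. Jokers need randomization.** When only Player 1 has Jokers, she can play them deterministically [BS25, Section 8.4]. In a duel this fails, even if she has no other choices to make.

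**Theorem 5.4.** In $G_{\rm rope}$, state $1$ has exchange rate $(1+\sqrt5)/2$. If $m\le2n$, then every deterministic Player 1 strategy from $(1,m,n)$ loses against some Player 2 strategy.

*See proof in appendix.*

For example, with $\lceil1.62\,n\rceil$ Jokers she can win with probability tending to $1$. With $\lfloor1.61\,n\rfloor$ Jokers the value tends to $0$.

## 6. Which limit functions occur

Concurrent games need not have an exchange rate. In fact, Section 5 lists all restrictions on their limit functions.

**Theorem 6.1.** Let $g:(0,\infty)\to[0,1]$ be non-decreasing, semialgebraic, and constant near $0$ and near $\infty$. Then some deterministic concurrent game has a state $q$ with $U(q,\rho)=g(\rho)$ for all but finitely many $\rho$.

*See proof in appendix.*

In particular, every positive algebraic number is the sharp exchange rate of some concurrent game.

The construction works with all fixed points, which makes it symmetric in the two players.

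**Definition 6.2.** Consider a deterministic game with absorbing states $\top$ and $\bot$, and goal $\{\top\}$. A *limit solution at $\rho$* is the limit of a sequence of fixed points of $T_{(\lambda,\rho\lambda)}$ that vanish at $\bot$, where $\lambda\to0$. State $q$ *realizes* $g$ on $I\subseteq(0,\infty)$ if $y(q)=g(\rho)$ for every $\rho\in I$ and every limit solution $y$ at $\rho$.

Since $\varphi_p(0,0)=0$, we have $u_p(\bot)=0$. So $U(\cdot,\rho)$ is a limit solution.

Our gadget has two kinds of rows. Some make the players spend Jokers, and others are bets on the opponent's action.

**Lemma 6.3.** Take a game as in Definition 6.2, and a set $\mathcal E$ of its states. Let $W_e$, for $e\in\mathcal E$, be non-negative rational matrices of one shape. Let $A,B$ be positive integer matrices of one shape, with the same columns as the $W_e$. Either family may be absent.

Then the game can be extended by new states, including a state $s$, as follows. For every $\rho$ and every limit solution $y$ at $\rho$, the stacked matrix

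$$\mathcal N=\begin{pmatrix}\rho B-A\\[2pt] \sum_{e\in\mathcal E}\big(y(e)-y(s)\big)W_e\end{pmatrix}$$

satisfies $\operatorname{val}\mathcal N\le0$ if $y(s)<1$, and $\operatorname{val}\mathcal N\ge0$ if $y(s)>0$.

*See proof in appendix.*

**Example 6.4.** For positive integers $A,B$, and $\mathcal E=\{\bot,\top\}$, we can obtain

$$\mathcal N=\begin{pmatrix}\rho B-A&\rho B-A-1\\ -y(s)&1-y(s)\end{pmatrix}.$$

If the second column has probability $\xi$, the rows pay $\rho B-A-\xi$ and $\xi-y(s)$. Hence $s$ realizes $\rho B-A$ wherever this number lies in $(0,1)$. For $A=B=1$, the limiting winning probability rises linearly from $0$ at $m=n$ to $1$ at $m=2n$.

The next lemma turns algebraic functions into bets.

**Lemma 6.5.** Let $h$ be analytic near $t_0\in(0,1)$ and algebraic over $\mathbb Q(t)$. Suppose that

$$0<h'(t_0)<\min\big(h(t_0),\,1-h(t_0)\big).$$

Then there are positive rational matrices $W_0,W_1,W_2$ such that, for all $t$ near $t_0$,

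$$\operatorname{val}\big(-yW_0+(1-y)W_1+(t-y)W_2\big)=0\qquad\text{at }y=h(t).$$

*See proof in appendix.*

## 7. Conclusions

When both players hold many Jokers, their ratio determines the winning probability, apart from finitely many critical ratios. We identified the limit with that of a cost game, and characterized the functions that arise.

Our results leave open the behaviour at a critical ratio, and in the regimes $m/n\to0$ and $m/n\to\infty$. We compute $U$ by quantifier elimination and claim no efficient algorithm. We also do not know which algebraic numbers are exchange rates of turn-based games.

## References

- [AC26] A. Asadi, K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447, 2026.
- [AIT20] G. Avni, R. Ibsen-Jensen, J. Tkadlec. All-pay bidding games on graphs. AAAI 2020.
- [AMS+23] G. Avni, T. Meggendorfer, S. Sadhukhan, J. Tkadlec, Đ. Žikelić. Reachability poorman discrete-bidding games. ECAI 2023.
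- [BBEK13] T. Brázdil, V. Brožek, K. Etessami, A. Kučera. Approximating the termination value of one-counter MDPs and stochastic games. *Inf. Comput.* 222, 2013.
- [BCR98] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- [BF68] D. Blackwell, T. Ferguson. The Big Match. *Ann. Math. Statist.* 39, 1968.
- [BK76] T. Bewley, E. Kohlberg. The asymptotic theory of stochastic games. *Math. Oper. Res.* 1, 1976.
- [Bla54] D. Blackwell. On multi-component attrition games. *Naval Res. Logist. Quart.* 1, 1954.
- [BS25] P. van den Bos, M. Stoelinga. With a little help from your friends: semi-cooperative games via Joker moves. *Log. Methods Comput. Sci.* 21(1), 2025. arXiv:2304.13417.
- [CSG26] Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
- [dAM04] L. de Alfaro, R. Majumdar. Quantitative solution of omega-regular games. *J. Comput. Syst. Sci.* 68, 2004.
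- [DNT16] E. Dallal, D. Neider, P. Tabuada. Synthesis of safety controllers robust to unmodeled intermittent disturbances. CDC 2016.
- [Dre62] M. Dresher. *A sampling inspection problem in arms control agreements: a game-theoretic analysis*. RAND, 1962.
- [Eve57] H. Everett. Recursive games. *Contributions to the Theory of Games III*, 1957.
- [Hig40] G. Higman. The units of group-rings. *Proc. London Math. Soc.* 46, 1940.
- [LLP+99] A. Lazarus, D. Loeb, J. Propp, W. Stromquist, D. Ullman. Combinatorial games under auction play. *Games Econ. Behav.* 27, 1999.
- [LSS16] E. Lehrer, E. Solan, O. Solan. The value functions of Markov decision processes. *Oper. Res. Lett.* 44, 2016.
- [MN81] J.-F. Mertens, A. Neyman. Stochastic games. *Int. J. Game Theory* 10, 1981.
- [Neu99] J. Neukirch. *Algebraic Number Theory*. Springer, 1999.
- [NWZ20] D. Neider, A. Weinert, M. Zimmermann. Synthesizing optimally resilient controllers. *Acta Inform.* 57, 2020.
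- [OV23] M. Oliu-Barton, G. Vigeral. Absorbing games with irrational values. *Oper. Res. Lett.* 51, 2023.
- [Zil16] B. Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin $=\lim v_n$. *Ann. Probab.* 44, 2016.

## Appendix A. Proofs

We use the following observation throughout. Let $u$ be a fixed point of $T_p$ and let $q\notin R$. If $u(q)<1$ then $u(q)\ge P_pu(q)$. If $u(q)>0$ then $u(q)\le P_pu(q)$.

### Proof of Lemma 4.3

(1) Let each player choose the ordinary action optimally for the game $Xf(q)$. Independently, let each choose the Joker bit optimally for the game $\varphi_p(\alpha,\beta)$. Each player then guarantees $Xf(q)+\varphi_p(\alpha,\beta)$.

(2) Use the first row and the first column, respectively.

(3) Let $\alpha\ge p_1+p_2$. If $\beta\ge p_1$, the two bounds coincide. Otherwise, play the first row with probability $\xi=(p_1+p_2)/\alpha$. This pays at least $p_2-\beta-\xi p_1$ against the first column, and at least $p_2$ against the second. The other claim follows by exchanging the players. ∎

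### Proof of Lemma 4.4

(1) We have $T_pf\le f$, so the Knaster–Tarski theorem applies.

(2) Suppose that $f-u_p$ has a maximum $\Delta>0$ at $q$. Then $f(q)>0$ and $u_p(q)<1$, so $q\notin R$. This gives the contradiction

$$u_p(q)\ge P_pu_p(q)\ge P_pf(q)-\Delta>f(q)-\Delta=u_p(q).$$

(3) For $f\in[0,1]^Q$ we have $Xf\in[0,1]^Q$. Also $|P_pf-Xf|\le p_1+p_2$ by Lemma 4.3. Pass to the limit. ∎

### Proof of Theorem 5.1

Fix $\rho$. Norms are maximum norms, and implicit constants depend only on $G$, $R$ and $\rho$. By (F3), there are $\gamma,\lambda_0\in(0,1]$ such that

$$\Big\|\tfrac{d}{d\lambda}u_{(\lambda,\rho\lambda)}\Big\|=O(\lambda^{\gamma-1})\qquad(0<\lambda\le\lambda_0).$$

*A price schedule.* Let $0<\delta\le1/2$, and let $K_0$ be a large constant that does not depend on $\delta$. For $E>0$, put

$$E_0=(K_0/\delta)^{1/\gamma},\qquad \Lambda(E)=(E_0/E)^\gamma,\qquad \lambda(E)=-\Lambda'(E)=\gamma\Lambda(E)/E.$$

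Write $u^E$ and $P^E$ for $u_p$ and $P_p$ at $p=(\lambda(E),\rho\lambda(E))$.

Let $E\ge E_0$ and $|E'-E|\le2(1+\rho)$. For large $K_0$, every $t$ between $E$ and $E'$ lies in $[E/2,2E]$. Then $\lambda(t)$ is within a factor $4$ of $\lambda(E)$. Also $\lambda(t)\le4/E_0\le\lambda_0$ and $|\lambda'(t)|\le2\lambda(t)/t$. Consequently

$$\|u^{E'}-u^E\|+\big|\Lambda(E')-\Lambda(E)+\lambda(E)(E'-E)\big|=O\big(\lambda(E)^\gamma/E\big).\tag{3}$$

Furthermore,

$$E\,\lambda(E)^{1-\gamma}=\gamma^{1-\gamma}E_0^{\gamma-\gamma^2}E^{\gamma^2}\ge\gamma K_0/\delta .$$

So for large $K_0$, the left side of (3) is at most $\delta\min(1,\rho)\lambda(E)$.

For $\sigma\in\{+1,-1\}$, define the *lead*

$$E_\sigma(m,n)=\sigma(m-\rho n)-\delta(m+\rho n).$$

A round with Joker bits $(i,j)$ changes a lead $E$ into

$$E'=E+\sigma(\rho j-i)+\delta(i+\rho j).$$

If $(i,j)\neq(0,0)$, then $i+\rho j\ge\min(1,\rho)$. So the last term pays for the error in (3). For $E\ge E_0$ we obtain $E'>0$ and

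$$\sigma u^{E'}-\Lambda(E')\ \ge\ \sigma\big(u^E+\lambda(E)(\rho j-i)\big)-\Lambda(E).\tag{4}$$

For $(i,j)=(0,0)$, inequality (4) is trivial.

*Lower bound.* We prove by induction on $m+n$ that

$$v(\cdot,m,n)\ge u^E-\Lambda(E)\qquad\text{whenever }E=E_{+1}(m,n)>0.$$

If $E\le E_0$, then $\Lambda(E)\ge1$ and there is nothing to prove. So let $E>E_0$, and note that $m\ge1$. Put $g=v(\cdot,m,n)+\Lambda(E)$ and $f=\min(u^E,g)$. For all bits $i,j$ with $j\le n$,

$$f+\lambda(E)(\rho j-i)\le v(\cdot,m-i,n-j)+\Lambda(E).$$

For $(0,0)$ this says $f\le g$. For the other bits it follows from $f\le u^E$, inequality (4) and the induction hypothesis.

Deleting columns can only raise the value of a matrix. So (1) gives $P^Ef\le g$ outside $R$. Also, $P^Ef\le P^Eu^E\le u^E$ wherever $u^E<1$. Hence $f$ satisfies Lemma 4.4(1), and $u^E\le f\le g$.

*Upper bound.* Now let $E=E_{-1}(m,n)$. Put $F(q,m,n)=\min(1,u^E(q)+\Lambda(E))$ if $E>0$, and $F(q,m,n)=1$ otherwise. Then $F=1$ on $R$.

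Suppose that $F(q,m,n)<1$. Then $E>E_0$, $n\ge1$ and $u^E(q)<1$. By (4), for all bits $i,j$ with $i\le m$,

$$F(\cdot,m-i,n-j)\le u^E+\lambda(E)(\rho j-i)+\Lambda(E).$$

Deleting rows can only lower the value of a matrix. So the right side of (1), evaluated on $F$, is at most

$$P^Eu^E(q)+\Lambda(E)\le F(q,m,n).$$

Thus $F$ satisfies (1) with "$\ge$", and $v\le F$.

*Conclusion.* Given $m\ne\rho n$, take $\delta=|m-\rho n|/(2(m+\rho n))$ and let $\sigma$ be the sign of $m-\rho n$. Then $E=|m-\rho n|/2$, and

$$\Lambda(E)=\frac{K_0}{\delta E^\gamma}=O\Big(\frac{m+\rho n}{|m-\rho n|^{1+\gamma}}\Big).$$

If $E\le E_0$, then $\Lambda(E)\ge1$ and part 1 is trivial. Otherwise,

$$\|u^E-U(\cdot,\rho)\|=O(\lambda(E)^\gamma)=O(E^{-\gamma})=O(\Lambda(E)),$$

and part 1 follows from the two bounds.

Let $\rho_1<\rho<\rho_2$, $n\to\infty$ and $m/n\to\rho$. Part 1 gives

$$U(q,\rho_1)\le\liminf v(q,m,n)\le\limsup v(q,m,n)\le U(q,\rho_2).$$

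This proves monotonicity and part 3. The rest of part 2 follows from (F1) and (F2). ∎

### Proof of Theorem 5.2

Fix any $\rho'>0$ and put $y=U(\cdot,\rho')$. Call $y(q)$ the *level* of $q$. It suffices to show that $U(\cdot,\rho)\ge y$ for $\rho\ge k$, and that $U(\cdot,\rho)\le y$ for $\rho\le1/k$.

Let $C(q)$ be the set of states reachable from $q$ by paths that stay at level $y(q)$. Let $u=u_{(\lambda',\rho'\lambda')}$ for a sufficiently small $\lambda'$.

*Large ratios.* Let $q\notin R$ and $y(q)>0$. We claim that $C(q)$ meets $R$ or has a successor of higher level.

Suppose not. Choose $c\in(0,y(q))$ above the levels of all successors of $C(q)$ outside $C(q)$. For small $\lambda'$ we have $u>c$ on $C(q)$, and $u<c$ on those successors. Lower $u$ to $c$ on $C(q)$. The result satisfies Lemma 4.4(1): on $C(q)$ Player 2 plays no Joker, and elsewhere monotonicity applies. This contradicts $u(q)>c$.

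Let $d(q)\in[1,k-1]$ be the length of a shortest path that runs inside $C(q)$ until it enters $R$ or a higher level. Put $d=0$ on $R$ and at level $0$.

Let $\rho\ge k$, and choose $\kappa>1$ with $1+\kappa(k-2)<\rho$. Take $p=(\lambda,\rho\lambda)$ and $f=y-\kappa\lambda d$. For small $\lambda$ and $d(q)\ge1$, the shortest path and Lemma 4.4(3) give

$$Hf(q)\ge f(q)+\kappa\lambda,\qquad Xf(q)\ge y(q)-\kappa\lambda(k-1)\ge f(q)-\kappa\lambda(k-2).$$

By (2), $P_pf(q)>f(q)$. Lemma 4.4(2) yields $f\le u_p$, so $y\le U(\cdot,\rho)$.

*Small ratios.* Let $Z$ be the largest set of states such that each $z\in Z$ satisfies three conditions:

- $y(z)<1$;
- all successors of $z$ have level $y(z)$;
- there is an action $x$ such that $\mathit{Moves}(z,a,x)$ meets $Z$ for every $a$.

Let $y(q)<1$. We claim that $C(q)$ meets $Z$ or has a successor of lower level.

Suppose that it has no successor of lower level. Let $Z'$ be the set of minimizers of $u$ on $C(q)$, and let $z\in Z'$. For small $\lambda'$ we have $u(z)<1$, and $u>u(z)+\lambda'$ at all higher levels. In particular, $u\ge u(z)$ on $\mathit{Post}(z)$.

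In the priced matrix of $u$ at $z$, take a mixed column that holds every row to at most $u(z)$. In a row without a Joker, all entries are at least $u(z)$, and the entries in Joker columns are larger. So this mixed column uses no Joker. Moreover, for each $x$ in its support and each $a$, the set $\mathit{Moves}(z,a,x)$ meets $Z'$. A Joker row now gives $Hu(z)-\lambda'\le u(z)$, so $z$ has no successor of higher level. Hence $Z'\subseteq Z$, which proves the claim.

Let $d(q)\in[0,k-1]$ be the length of a shortest path that runs inside $C(q)$ until it enters $Z$ or a lower level. Put $d=0$ at level $1$. Let $\rho\le1/k$, $p=(\lambda,\rho\lambda)$ and $f=y+\rho\lambda d$. For small $\lambda$ we have $f\in[0,1]^Q$.

At $z\in Z$, Player 2 plays $x$ without a Joker. Rows without a Joker then pay at most $y(z)$. Joker rows pay at most $y(z)+\rho\lambda(k-1)-\lambda\le y(z)$. So $P_pf(z)\le f(z)$.

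If $d(q)\ge1$, then $Lf(q)\le f(q)-\rho\lambda$ and $Xf(q)\le y(q)+\rho\lambda(k-1)$. So $P_pf(q)\le f(q)$ by (2).

Lemma 4.4(1) yields $u_p\le f$, so $U(\cdot,\rho)\le y$. ∎

### Proof of Theorem 5.3

Fix $\rho$ and $\varepsilon,\delta\in(0,1)$, and put $y=U(\cdot,\rho)$. Choose a strictly increasing map $\Psi$ on $y(Q)\cup\{1\}$ that fixes $1$ and sends all other values into $(0,\varepsilon)$. Put

$$p=(\lambda,\rho\lambda),\qquad p'=\big((1+\delta)\lambda,(1-\delta)\rho\lambda\big),\qquad u=u_p,\qquad f=u+\Psi(y)-y.$$

For small $\lambda$, the functions $f$ and $u$ order the states in the same way, and this order refines the order by $y$. Also $f\in[0,1]^Q$, and $f(q)=1$ exactly when $u(q)=1$.

Let $f(q)<1$. Since $G$ is turn-based, $X$ is a maximum of minima at $q$. So a single successor $r$ satisfies

$$Xu(q)=u(r),\qquad Xf(q)=f(r),\qquad Xy(q)=y(r).$$

By Lemma 4.4(3), $y(r)=y(q)$. Therefore

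$$Xf(q)-f(q)=Xu(q)-u(q).$$

Let $\alpha,\beta$ be the gaps of Lemma 4.3 for $u$, and $\alpha',\beta'$ those for $f$. Corresponding gaps are differences between the same two states. So either $\alpha'=\alpha$, or both exceed a positive constant that does not depend on $\lambda$. The same holds for $\beta$ and $\beta'$.

We claim that $\varphi_{p'}(\alpha',\beta')\le\varphi_p(\alpha,\beta)$ for small $\lambda$.

- If both gaps are unchanged, this is monotonicity in the prices.
- If $\alpha$ and $\alpha'$ exceed the constant, Lemma 4.3 gives
$$\varphi_{p'}(\alpha',\beta')\le p_2-\delta\rho\lambda-\min(\beta,p_1)\le\varphi_p(\alpha,\beta)-\delta\rho\lambda+O(\lambda^2).$$
- If $\beta$ and $\beta'$ exceed the constant, it gives
$$\varphi_{p'}(\alpha',\beta')\le\min(\alpha,p_2)-p_1-\delta\lambda+O(\lambda^2)\le\varphi_p(\alpha,\beta)-\delta\lambda+O(\lambda^2).$$

Hence $P_{p'}f(q)-f(q)\le P_pu(q)-u(q)\le0$, and $u_{p'}\le f$ by Lemma 4.4(1).

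Let $\lambda\to0$, and then $\varepsilon\to0$. We find that $U(q,\rho)<1$ implies $U\big(q,\rho\tfrac{1-\delta}{1+\delta}\big)=0$, for every $\delta\in(0,1)$. So $\rho^*(q)=\sup\{\rho: U(q,\rho)<1\}$, with $\sup\emptyset=0$, is an exchange rate. Theorems 5.1 and 5.2 give the last claim. ∎

### Proof of Theorem 5.4

In $G_{\rm rope}$ we have $X=L$, so $\beta=0$. Solving the $2\times2$ game shows that $\varphi_p(\alpha,0)$ is zero for $\alpha\le p_1$ and positive for $\alpha>p_1$. It equals $p_2(1-p_1/\alpha)$ for $\alpha\ge\max(p_1,p_2)$.

Let $p=(\lambda,\rho\lambda)$ and $0\le c<1$. Take $d_1,d_2>0$ with $d_1+d_2\ge\max(1,\rho)$, and put

$$f(1)=c,\qquad f(2)=c+\lambda d_1,\qquad f(3)=c+\lambda(d_1+d_2),\qquad f(\top)=1.$$

For small $\lambda$,

$$\begin{aligned}
P_pf(1)-f(1)&=\varphi_p(\lambda d_1,0),\\
P_pf(2)-f(2)&=\lambda\Big(\rho-\frac{\rho}{d_1+d_2}-d_1\Big),\\
P_pf(3)-f(3)&=\lambda(\rho-d_2)-\frac{\rho\lambda^2}{1-f(2)}.
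\end{aligned}$$

For $d_1=1$ and $d_2=\rho$, the middle expression is $\lambda(\rho^2-\rho-1)/(1+\rho)$.

If $\rho<(1+\sqrt5)/2$, this choice makes all three expressions non-positive. Lemma 4.4(1) with $c=0$ gives $U(1,\rho)=0$.

If $\rho>(1+\sqrt5)/2$, take $d_1$ slightly above $1$ and $d_2$ slightly below $\rho$. All three expressions are then positive for small $\lambda$. Lemma 4.4(2) gives $U(1,\rho)\ge c$ for every $c<1$.

Against a deterministic strategy, Player 2 never chooses to move right. He plays a Joker exactly when the state is $2$ and Player 1 is about to play one. Each of his Jokers accounts for two of hers: one to enter state $2$, and the one he cancels. If $m\le2n$, he can always do this, and state $3$ is never reached. ∎

### Proof of Lemma 6.3

*Construction.* New states do not change the moves of old states. So fixed points of an extended game restrict to fixed points of the old game.

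By Lemma 4.4(3), a new state can take the maximum, the minimum, or a rational convex combination of the limit values of given states. For a convex combination, use a circulant matrix of successors, in which each state is repeated according to its weight.

Scale all $W_e$ by one positive factor, so that the entries of $\sum_eW_e$ are at most $1$. This preserves the sign of $\operatorname{val}\mathcal N$. In state $s$, the players choose a row $a$ and a column $x$ of $\mathcal N$.

- A row of the lower block leads to a convex combination. Each $e$ has weight $(W_e)_{ax}$, and $s$ has the remaining weight.
- A row of the upper block leads back to $s$ through a chain of *toll states*. In $A_{ax}-1$ of them, Player 1 chooses between continuing and $\bot$. In the other $B_{ax}-1$, Player 2 chooses between continuing and $\top$.

Finally, give both players a resigning action in $s$. Hers leads to $\bot$. His leads to $\top$, unless she also resigns. These actions are dominated, so they do not affect $Xu(s)$. They ensure $Hu(s)=1$ and $Lu(s)=0$.

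*Analysis.* Let fixed points $u$ converge to $y$ as in Definition 6.2. By Lemma 4.4(3), all toll states have limit value $y(s)$.

Suppose that $y(s)<1$. Then eventually $u\ge P_pu$ at $s$ and at all toll states. By Lemma 4.3, a toll state of Player 1 has value at least $u(\text{next})-\lambda$. A toll state of Player 2 has value at least $u(\text{next})+\rho\lambda-O(\lambda^2)$. At $s$, inequality (2) gives $u(s)\ge Xu(s)+\rho\lambda-\lambda$.

Hence the matrix with entries

$$u(\mathit{Moves}(s,a,x))-u(s)+\rho\lambda-\lambda,$$

taken over the non-resigning actions, has value at most $0$. Its upper block is at least $\lambda(\rho B-A)-O(\lambda^2)$. Its lower block converges to that of $\mathcal N$. Dividing the upper rows by $\lambda$ and passing to the limit gives $\operatorname{val}\mathcal N\le0$.

If $y(s)>0$, the same argument with the players exchanged gives $\operatorname{val}\mathcal N\ge0$. ∎

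### Proof of Lemma 6.5

*A polynomial matrix with analytic kernel vectors.* View $\mathbb K=\mathbb Q(t,h)$ as a field of meromorphic germs at $t_0$. Let $\mathcal O$ be the integral closure of $\mathbb Q[t]$ in $\mathbb K$. It is a Dedekind domain and a free $\mathbb Q[t]$-module. Let $\mathbf r$ be a basis, written as a column. Let $\mathbf l$ be the dual basis for the trace form.

For $g\in\mathcal O$, the matrix $Y_g=(\operatorname{Tr}(g\,\mathbf r_i\mathbf l_j))_{ij}$ has entries in $\mathbb Q[t]$. The usual identities for dual bases are

$$Y_g\mathbf r=g\,\mathbf r,\qquad \mathbf l^{\mathsf T}Y_g=g\,\mathbf l^{\mathsf T},\qquad \mathbf l^{\mathsf T}\mathbf r=1.$$

The order of vanishing at $t_0$ is a valuation on $\mathbb K$ that is non-negative on $\mathcal O$. So $\mathbf r$ is analytic at $t_0$. We claim that $\mathbf l$ is analytic too, and that $h=g_1/g_2$ with $g_1,g_2\in\mathcal O$ and $g_2(t_0)\ne0$.

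This is clear if the valuation is trivial. Otherwise, its valuation ring is $\mathcal O_{\mathfrak p}$ for a prime $\mathfrak p$ above the minimal polynomial of $t_0$. That polynomial has a simple zero at $t_0$, so $\mathfrak p$ is unramified. An unramified prime does not divide the different [Neu99, III.2]. The entries of $\mathbf l$ lie in the inverse different, and hence in $\mathcal O_{\mathfrak p}$. Since also $h\in\mathcal O_{\mathfrak p}$, the claim follows.

Put $N(t,y)=Y_{g_1}-yY_{g_2}$. Along $y=h(t)$, the vectors $\mathbf l$ and $\mathbf r$ lie in its left and right kernels. After dividing $\mathbf l$ by $g_2(t_0)$, we have $\mathbf l^{\mathsf T}(\partial_yN)\mathbf r=-1$ at $t_0$.

*Linearization.* By Higman's trick [Hig40], we can write $N=N_{11}-N_{12}N_{22}^{-1}N_{21}$. Here the block matrix $\hat N=(N_{ij})$ has rational affine entries in $t$ and $y$, and $\det N_{22}=1$. Put

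$$\hat{\mathbf r}=\begin{pmatrix}\mathbf r\\-N_{22}^{-1}N_{21}\mathbf r\end{pmatrix},\qquad \hat{\mathbf l}^{\mathsf T}=\big(\mathbf l^{\mathsf T},\ -\mathbf l^{\mathsf T}N_{12}N_{22}^{-1}\big).$$

These are analytic kernel vectors of $\hat N$ along $y=h(t)$. Differentiating the formula for $N$ shows that $\hat{\mathbf l}^{\mathsf T}(\partial_y\hat N)\hat{\mathbf r}=-1$ at $t_0$.

*Positivity.* Write $\hat N=-yA_0+(1-y)A_1+(t-y)A_2$ with rational matrices $A_i$. Let $c_i=\hat{\mathbf l}^{\mathsf T}A_i\hat{\mathbf r}$, evaluated at $t_0$. We have three identities:

- The normalization gives $c_0+c_1+c_2=1$.
- Differentiating $\hat N\hat{\mathbf r}=0$ along the curve, and multiplying by $\hat{\mathbf l}^{\mathsf T}$, gives $c_2=h'(t_0)$.
- The equation $\hat{\mathbf l}^{\mathsf T}\hat N\hat{\mathbf r}=0$ gives $c_1+t_0c_2=h(t_0)$.

So $c_1=h(t_0)-t_0h'(t_0)$ and $c_0=1-h(t_0)-(1-t_0)h'(t_0)$. By assumption, all three $c_i$ are positive.

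Choose a rational matrix $S$ whose columns are close to $\hat{\mathbf l}(t_0)$ and contain it in the interior of their convex hull. Choose $S'$ in the same way for $\hat{\mathbf r}(t_0)$. If the columns are close enough, each $W_i=S^{\mathsf T}A_iS'$ is positive.

For $t$ near $t_0$, we have $\hat{\mathbf l}(t)=S\eta$ and $\hat{\mathbf r}(t)=S'\xi$ for probability vectors $\eta$ and $\xi$. They lie in the left and right kernels of $S^{\mathsf T}\hat N(t,h(t))S'$. So this matrix has value $0$. ∎

### Proof of Theorem 6.1

Recall that realizable functions are closed under maxima, minima and rational convex combinations. By a *right neighbourhood* of $\rho_0$ we mean an interval $(\rho_0,\rho_0+\varepsilon)$.

**Step 1: symmetry.** Exchange the players, and exchange $\top$ with $\bot$. In a deterministic game, this turns a fixed point $u$ for prices $(p_1,p_2)$ into the fixed point $1-u$ for prices $(p_2,p_1)$. So if $f$ is realizable on $I$, then $\rho\mapsto1-f(1/\rho)$ is realizable on $\{1/\rho:\rho\in I\}$.

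**Step 2: composition.** Let $h$ be as in Lemma 6.5, and let a state realize $f$. Apply Lemma 6.3 without an upper block, attaching $W_0$, $W_1$ and $W_2$ to $\bot$, $\top$ and this state. Then $\operatorname{val}\mathcal N$ is strictly decreasing in $y(s)$. Wherever $f(\rho)$ is close enough to $t_0$, it vanishes at $h(f(\rho))\in(0,1)$. So $s$ realizes $h\circ f$ there.

**Step 3: constants and steps.** For algebraic $c\in(0,1)$, take $f=1/2$ and $h(t)=c+\varepsilon(t-1/2)$, with a small rational $\varepsilon>0$. Step 2 realizes the constant $c$. The matrices of Lemma 6.5 then satisfy

$$\operatorname{val}\big((1-c)(W_1+W_2/2)-c\,(W_0+W_2/2)\big)=0.$$

Given an algebraic $\rho_0>0$, take $c=1/(1+\rho_0)$ and clear denominators. We get positive integer matrices $A,B$ such that

$$\omega(\rho)=\operatorname{val}(\rho B-A)$$

vanishes at $\rho_0$. The difference quotients of $\omega$ lie between the least and the greatest entry of $B$. So Lemma 6.3, without a lower block, realizes the step function $\mathbf 1_{\rho>\rho_0}$ for $\rho\ne\rho_0$.

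**Step 4: roots.** Keep $\rho_0$, $A$, $B$ and $\omega$, and fix an integer $b\ge1$. The function

$$\Theta(z)=\frac{z^b}{1+z+\dots+z^b}$$

is an increasing bijection from $(0,\infty)$ to $(0,1)$. On a right neighbourhood of $\rho_0$, define $z=z(\rho)$ by $\Theta(z)=\omega(\rho)$.

Let $f_0<f_1$ be realizable on such a neighbourhood, and let $c>0$ be rational. We claim that

$$f_0+(f_1-f_0)\,\frac{z}{c+z}\tag{5}$$

is realizable there too.

Use Lemma 6.3 with columns $(x,\ell)$, where $x$ is a column of $A$ and $0\le\ell\le b$. Write $y$ for $y(s)$.

- The upper rows have entries $\rho B_{ax}-A_{ax}-\mathbf 1_{\ell=b}$.
- There is one lower row for each $\ell=1,\dots,b$. It has entry $f_1-y$ in the columns $(\cdot,\ell)$, entry $c(f_0-y)$ in the columns $(\cdot,\ell-1)$, and $0$ elsewhere.

For $f_0<y<f_1$, put $\zeta=c(y-f_0)/(f_1-y)$. Consider a mixed column, and let $\pi$ be the distribution of its second coordinate. The lower rows pay at most $0$ exactly when $\pi_\ell\le\zeta\pi_{\ell-1}$ for all $\ell\ge1$. This implies $\pi_b\le\Theta(\zeta)$. Some upper row pays at least $\omega(\rho)-\pi_b$. Thus $\operatorname{val}\mathcal N>0$ if $\zeta<z$.

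If $\zeta>z$, take $\pi_\ell$ proportional to $\zeta_1^\ell$, with $z<\zeta_1<\zeta$. Choose $x$ independently, and optimally for $\rho B-A$. All rows then pay less than $0$, so $\operatorname{val}\mathcal N<0$.

The equation $\zeta=z$ says that $y$ equals (5). Since $\mathcal N$ is non-increasing in $y$, its value is positive for all smaller $y$ and negative for all larger $y$. As (5) lies in $(0,1)$, Lemma 6.3 proves the claim.

**Step 5: algebraic points.** Let $\rho_0>0$ be algebraic. We realize $g$ on a right neighbourhood of $\rho_0$. The right limit $y_0$ of $g$ at $\rho_0$ is algebraic. If $g$ is constant on a right neighbourhood, Step 3 applies.

Otherwise $y_0<1$. By (F3), choose $b$ such that $g$ and $\omega$ are analytic in $\tau=(\rho-\rho_0)^{1/b}$. By Step 3, $\omega$ vanishes to order exactly $b$ in $\tau$. Hence $z$ is analytic in $\tau$, with positive derivative at $0$. It follows that

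$$g=y_0+z^\nu\psi(z),$$

where $\nu\ge1$ is an integer, $\psi$ is analytic at $0$ and algebraic over $\mathbb Q(z)$, and $\psi(0)>0$.

Put $\hat g(z)=y_0+(c+z)^\nu\psi(z)$. For a small rational $c>0$, we have $y_0<\hat g(0)<1$ and

$$\hat g'(0)=c^{\nu-1}\big(\nu\psi(0)+c\,\psi'(0)\big)>0.$$

By Step 4, the function

$$t=\frac12+\frac{z}{2(c'+z)}$$

is realizable for every rational $c'>0$. Write $\hat g(z)=h(t)$. Then $h(1/2)=\hat g(0)$ and $h'(1/2)=2c'\hat g'(0)$. For small $c'$, Lemma 6.5 applies at $t_0=1/2$. So Step 2 realizes $\hat g$ on a right neighbourhood of $\rho_0$.

Starting from $\hat g$, apply (5) $\nu$ times with $f_0=y_0$. This realizes

$$y_0+(\hat g-y_0)\Big(\frac z{c+z}\Big)^\nu=g.$$

By Step 1, applied to $1-g(1/\rho)$, the function $g$ is also realizable on a left neighbourhood of $\rho_0$.

**Step 6: transcendental points.** Let $\rho_0>0$ be transcendental. By (F2), $g$ is analytic near $\rho_0$. If it is locally constant, the constant is algebraic and Step 3 applies. Otherwise, (F2) and monotonicity give $g'(\rho_0)>0$ and $0<g(\rho_0)<1$.

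Take a large integer $B$, and put $A=\lfloor B\rho_0\rfloor$. Example 6.4 realizes $t=\rho B-A$ near $\rho_0$. The function $h(t)=g((t+A)/B)$ has derivative $g'(\rho_0)/B$ at $t_0=\rho_0B-A\in(0,1)$. For large $B$, Step 2 therefore realizes $g$ near $\rho_0$.

**Step 7: gluing.** Near $0$ and near $\infty$, the function $g$ is an algebraic constant. By Steps 5 and 6 and compactness, there are points

$$0=\rho_0<\rho_1<\dots<\rho_r=\infty,$$

algebraic apart from the last, such that $g$ is realized on each $(\rho_i,\rho_{i+1})$ by some state $q_i$. Let $c_i$ be the supremum of $g$ on this interval. It is algebraic.

Using Step 3, build a state $q$ whose value in every limit solution is

$$y(q)=\max_{0\le i<r}\ \min\big(y(q_i),\ \mathbf 1_{\rho>\rho_i},\ c_i\big)$$

whenever $\rho$ is not one of the $\rho_i$. The $i$-th term is $0$ to the left of its interval, and equals $g(\rho)$ on it. To the right of the interval it is at most $c_i\le g(\rho)$. Hence $y(q)=g(\rho)$. In particular, $U(q,\rho)=g(\rho)$ for all but finitely many $\rho$. ∎
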